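\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathbb{D}}
\newcommand{\e}{\bm{e}}
\newcommand{\claim}[1]{\medskip\noindent\textsc{Claim #1}: }

\title{Probabilistic Fixed Ballot Rules\\ and Path-Connected Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We characterize the tops-only, unanimous and strategy-proof random social choice functions on every path-connected domain of strict preferences over finitely many alternatives. They are the probabilistic fixed ballot rules on a tree whose edge capacities are equal and convex wherever some admissible preference violates single-peakedness. The tops-only requirement is superfluous on no-restoration domains, so the characterization of \citet{CRSSZ} extends to domains that have neither minimal richness nor diversity. It is also superfluous on graph-hybrid domains that contain a minimally rich, path-connected domain of preferences single-peaked on a tree. An example shows that it cannot be dropped in general.
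\end{abstract}

\section{Introduction}

This paper has two aims. One is to describe all tops-only, unanimous and strategy-proof random social choice functions (RSCFs) on a domain about which nothing is assumed except path-connectedness. The other is to give conditions under which the tops-only requirement is superfluous, so that the description covers every unanimous and strategy-proof RSCF. Throughout, there are finitely many alternatives, preferences are strict, and lotteries are compared by stochastic dominance.

Our starting point is the main theorem of \citet{CRSSZ}. They assume that every alternative can be ranked first (minimal richness), that two admissible preferences are reverses of each other (diversity), and that the domain satisfies the no-restoration condition of \citet{Sato}. They deduce that preferences are single-peaked on a line, except in a middle interval. The unanimous and strategy-proof RSCFs are then the probabilistic fixed ballot rules (PFBRs), restricted to act as a random dictatorship on that interval when it has at least three alternatives.

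Each of the three assumptions excludes natural cases. Diversity fails when preferences are single-peaked on a branching tree. Minimal richness fails when some alternative can only be a compromise. No-restoration can be destroyed by adding one preference to the single-peaked domain (Example \ref{ex:three}).

We work with a weaker hypothesis. Join two alternatives by an edge if two admissible preferences differ only by exchanging them in the first two positions. The domain is \emph{path-connected} if this gives a connected graph on the possible peaks. Choose any spanning tree of the graph. A PFBR on the tree attaches to each directed edge a capacity, that is, a monotone function of coalitions. The capacity gives the probability that the outcome lies beyond the edge, as a function of the set of voters whose peaks lie there.

Theorem \ref{thm:tops} states that, on a path-connected domain, the tops-only, unanimous and strategy-proof RSCFs are exactly the PFBRs that satisfy one further condition. Whenever an admissible preference ranks an alternative $x$ below something lying behind $x$ as seen from its peak, the edges that enter and leave $x$ on that route must carry the same capacity, and this capacity must be convex. Random dictatorship on the middle interval is the special case in which convexity is imposed from both directions. When it is imposed from one direction only, other families of rules appear. The theorem also tells us exactly which path-connected domains allow no tops-only rule other than random dictatorship (Corollary \ref{cor:hub}). It likewise identifies those on which the tops-only rules have the form found by \citet{CRSSZ}, with trees in place of the two outer intervals. These are the \emph{graph-hybrid} domains (Corollary \ref{cor:core}).

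Theorem \ref{thm:all} removes the tops-only requirement in two cases. The first is no-restoration alone, which dispenses with two of the three hypotheses of \citet{CRSSZ}. The second does not need no-restoration. It covers every graph-hybrid domain that contains a minimally rich, path-connected domain of preferences single-peaked on a tree. We do not characterize the rules that fail to be tops-only on other path-connected domains. Example \ref{ex:veto} shows that such rules can exist even on a minimally rich hybrid domain with diversity.

Section \ref{sec:lit} discusses earlier work and Section \ref{sec:model} gives the model. Section \ref{sec:domains} treats domains, Section \ref{sec:rules} treats rules, and Section \ref{sec:end} concludes. Proofs are in the Appendix.

\subsection{Relationship with the Literature}\label{sec:lit}

PFBRs are due to \citet{EPS}, who extended the work of \citet{Moulin} to lotteries. \citet{RS} treat sparse single-peaked domains on a line, and \citet{PRS18} treat single-peaked domains on trees under a richness condition. Besides \citet{CRSSZ}, the closest paper is \citet{PRS}. It characterizes the unanimous and strategy-proof RSCFs on the domain of all preferences that are single-peaked on some spanning tree of a given graph. Our PFBRs on trees, and the core-PFBRs defined below, are their rules in different coordinates. We claim no novelty for those rules. What is new is the convexity condition, and the range of domains on which the characterizations hold. Deciding an outcome edge by edge is familiar from the deterministic theory of \citet{NP}, and the link between cycles and dictatorial power goes back to \citet{SV}.

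Path-connected domains were introduced by \citet{CSS}, who derive semi-single-peakedness from the existence of a suitable anonymous rule. \citet{CSZ16} derive single-peakedness on a tree from the existence of a tops-only RSCF with a compromise property. \citet{BM} and \citet{BMN} study rules that are deterministic, anonymous and tops-only. \citet{CZ23} classify the non-dictatorial path-connected domains that satisfy diversity and leaf symmetry, and describe their deterministic two-voter tops-only rules. Theorem \ref{thm:tops} allows lotteries and any number of voters, and needs none of anonymity, compromise, diversity or leaf symmetry.

That no-restoration forces the tops-only property is a result of \citet{KRSYZ}; see also \citet{CZ18}. We include a short proof to make clear that minimal richness is not needed. Among recent papers, \citet{PPS} give a condition for connected domains to be dictatorial for deterministic rules. \citet{Farace} drops unanimity and works on isometric domains, a subclass of the no-restoration domains. He writes every strategy-proof rule as a combination of one-voter rules, one-pair rules and a signed constant.

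\section{The Basic Model}\label{sec:model}

There is a finite set $A$ of at least three alternatives, and a set $N=\{1,\dots,n\}$ of $n\ge2$ voters. A preference $P_i$ is a linear order on $A$, written from best to worst as $(x\,y\,z\cdots)$. Its peak is $r_1(P_i)$. Its \emph{upper contour sets} are the sets formed by its $k$ best alternatives, for $1\le k\le |A|$.

All voters draw their preferences from a domain $\D$. Let $V$ be the set of peaks of preferences in $\D$. We assume $|V|\ge2$, since otherwise unanimity determines the rule. The domain is \emph{minimally rich} if $V=A$. It satisfies \emph{diversity} if it contains a preference and its reverse.

Two preferences are \emph{adjacent} if they differ by the exchange of two consecutively ranked alternatives. A \emph{path of preferences} is a sequence in $\D$ whose consecutive members are adjacent.

\begin{definition}
$\D$ is a \textbf{no-restoration domain} if, for any two preferences in $\D$ and any two alternatives, some path of preferences joins the two preferences and exchanges those alternatives at most once.
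\end{definition}

If the two preferences agree on the two alternatives, such a path never exchanges them.

Following \citet{CSS}, write $x\approx y$ if $\D$ contains adjacent preferences $W^{xy}=(x\,y\cdots)$ and $W^{yx}=(y\,x\cdots)$. We fix one such pair whenever $x\approx y$ and call its members \emph{witnesses}. Let $G$ be the graph on $V$ with edge relation $\approx$.

\begin{definition}
$\D$ is \textbf{path-connected} if $G$ is connected.
\end{definition}

This does not require minimal richness. Nor does it require that any two preferences be joined by a path of preferences.

An RSCF is a map $\varphi:\D^n\to\Delta(A)$. We write $\varphi_x(P)$ and $\varphi_B(P)$ for the probabilities of an alternative $x$ and a set $B$ at the profile $P$, and $\e_x$ for the lottery concentrated on $x$. An RSCF is \emph{deterministic} if all its values have this form.

\begin{definition}
An RSCF $\varphi$ is
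\begin{itemize}
\item \textbf{unanimous} if $\varphi(P)=\e_x$ whenever every voter has peak $x$;
\item \textbf{strategy-proof} \citep{Gibbard} if $\varphi_U(P_i,P_{-i})\ge\varphi_U(P_i',P_{-i})$ for all $i$, $P_i$, $P_i'$, $P_{-i}$ and all upper contour sets $U$ of $P_i$;
\item \textbf{tops-only} if $\varphi(P)$ depends only on the voters' peaks.
\end{itemize}
\end{definition}

A \emph{random dictatorship} is an RSCF of the form $\varphi(P)=\sum_i\varepsilon_i\e_{r_1(P_i)}$, where the weights $\varepsilon_i\ge0$ are fixed and sum to one.

\section{Skips and Graph-Hybrid Domains}\label{sec:domains}

Let $\D$ be path-connected, and fix any spanning tree $T$ of $G$. This section isolates the information about $\D$ that matters for incentives.

An \emph{arc} is a directed edge $g=(x,y)$, and $\bar g=(y,x)$ is its reverse. For an arc of $T$, let $V_g=V_{xy}$ be the set of vertices on the side of $y$ when the edge $xy$ is deleted from $T$. A preference is \emph{single-peaked on $T$} if it ranks $x$ above $z$ whenever $x\neq z$ lies on the path of $T$ from its peak to $z$.

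\begin{definition}
A path $(u,x,w)$ of $T$ is a \textbf{skip} if some preference in $\D$ with peak in $V_{xu}$ ranks some alternative of $V_{xw}$ above $x$. The arcs $(u,x)$ and $(x,w)$ of a skip are called \textbf{marked}.
\end{definition}

Skips are directed. There are none exactly when every preference in $\D$ is single-peaked on $T$.

\begin{example}\label{ex:three}
Add the preference $(a_1\,a_3\,a_2)$ to the single-peaked domain on the line $a_1,a_2,a_3$. Then $G$ is this line, and $(a_1,a_2,a_3)$ is the only skip. The domain is minimally rich and satisfies diversity. It violates no-restoration, because every path from $(a_1\,a_3\,a_2)$ to $(a_3\,a_2\,a_1)$ exchanges $a_2$ and $a_3$ at least twice.
\end{example}

Write $g\sqsubseteq h$ if some path of $T$ begins with the arc $g$ and ends with the arc $h$, where $g=h$ is allowed. Two arcs $g$ and $h$ \emph{face each other} if $g\sqsubseteq\bar h$.

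\begin{definition}
The \textbf{hub} $H$ is the smallest set of edges of $T$ that contains
\begin{itemize}
\item[(H1)] the edges of any two marked arcs that face each other;
\item[(H2)] every edge lying between two of its edges;
\item[(H3)] both edges of a skip whenever it contains one of them.
\end{itemize}
\end{definition}

The hub may be empty. It will turn out to be the part of $T$ on which random dictatorship cannot be avoided by tops-only rules.

We next extend the hybrid domains of \citet{CRSSZ}. The \emph{core} $C$ is the set of vertices of $G$ that survive the repeated deletion of vertices of degree at most one. It is empty exactly when $G$ is a tree. Otherwise it induces a connected subgraph of minimum degree at least two, and the rest of $G$ consists of trees hanging from vertices of $C$.

Let $G^+$ be obtained from $G$ by joining every two vertices of $C$. We say that $x$ \emph{separates} $p$ from $z$ if $p$ and $z$ lie in different components of $G^+-x$. Every cycle of $G^+$ lies in $C$. Hence, for distinct neighbors $u,w$ of $x$ in $G$,
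\begin{equation}\label{eq:sep}
x\text{ does not separate }u\text{ from }w\iff u,x,w\in C.
\end{equation}

\begin{definition}
A path-connected domain is \textbf{graph-hybrid} if each of its preferences ranks $x$ above $z$ whenever $x$ separates the peak from $z$.
\end{definition}

Thus preferences are single-peaked along the hanging trees, and are free inside the core apart from the vertex at which they enter it. The $(\underline k,\overline k)$-hybrid domains of \citet{CRSSZ} are graph-hybrid. If $\overline k-\underline k>1$, their core is the middle interval and their hanging trees are the two outer intervals.

\begin{proposition}\label{prop:domain}
\emph{(i)} A path-connected domain is graph-hybrid if and only if all three vertices of every skip lie in $C$.
\emph{(ii)} Every no-restoration domain is path-connected and graph-hybrid.
\end{proposition}

The proof is in Appendix \ref{app:domain}. Part (ii) uses the argument of Lemmas 1 and 3 of \citet{CRSSZ}.

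\section{Probabilistic Fixed Ballot Rules on Trees and Two Characterizations}\label{sec:rules}

A \emph{capacity} is a nondecreasing function $c:2^N\to[0,1]$ with $c(\emptyset)=0$ and $c(N)=1$. For $i\notin S$, put $\partial_ic(S)=c(S\cup\{i\})-c(S)$. The capacity is \emph{additive} if each $\partial_ic$ is constant. It is \emph{convex} if each $\partial_ic$ is nondecreasing, or equivalently if
\[
c(S\cup S')+c(S\cap S')\ge c(S)+c(S')\quad\text{for all }S,S'\subseteq N.
\]
For an arc $(x,y)$ of $T$, let $S_{xy}(P)=\{i:r_1(P_i)\in V_{xy}\}$.

\begin{definition}
A \textbf{ballot system} assigns a capacity $c_{xy}$ to each arc of $T$ in such a way that
\begin{itemize}
\item[(B1)] $c_{yx}(S)=1-c_{xy}(N\setminus S)$ for all $S$;
\item[(B2)] $\sum_yc_{xy}(S_y)\le1$ for every $x\in V$ and all pairwise disjoint coalitions $S_y$, where $y$ ranges over the neighbors of $x$ in $T$.
\end{itemize}
The associated \textbf{PFBR} $\varphi^c$ gives probability zero to $A\setminus V$, and
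\begin{equation}\label{eq:rule}
\varphi^c_x(P)=1-\sum_{y:\,xy\in T}c_{xy}\big(S_{xy}(P)\big)\qquad\text{for }x\in V.
\end{equation}
\end{definition}

\begin{remark}
By (B1), the two arcs of each edge together subtract $1$ from the sum of the numbers \eqref{eq:rule}. That sum is therefore $|V|-(|V|-1)=1$. The numbers are nonnegative by (B2), and $\varphi^c$ is clearly unanimous and tops-only. The same count on $V_{xy}$ gives
\[
\varphi^c_{V_{xy}}(P)=c_{xy}\big(S_{xy}(P)\big),
\]
so the rule determines its ballot system, and does so linearly. Random dictatorships are the PFBRs with one additive capacity on all arcs. On a line $a_1,\dots,a_m$, setting $\beta_S([a_k,a_m])=c_{a_{k-1}a_k}(S)$ gives the usual probabilistic ballots $\beta_S$.
\end{remark}

Our first characterization assumes only path-connectedness.

\begin{theorem}\label{thm:tops}
Let $\D$ be path-connected and let $T$ be any spanning tree of $G$. An RSCF is tops-only, unanimous and strategy-proof if and only if it is a PFBR $\varphi^c$ such that
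\begin{equation}\label{eq:skip}
\text{for every skip }(u,x,w),\text{ the capacities }c_{ux}\text{ and }c_{xw}\text{ are equal and convex.}\tag{$*$}
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:tops}. To see the idea, let a voter move her reported peak from $u$ through $x$ to $w$. She pushes some probability from $u$ to $x$, and then some from $x$ to $w$. If she ranks $x$ below both $u$ and $w$, the second transfer must not exceed the first. Unanimity makes the two kinds of transfer add up to the same total over all voters, so the two capacities coincide. Fewer voters lie beyond the second edge than beyond the first. Her marginal effect must therefore grow with the coalition she joins, and this is convexity.

\begin{example}
On the domain of Example \ref{ex:three}, the rules of Theorem \ref{thm:tops} correspond one-to-one to the convex capacities $\gamma$. If $N_k$ is the set of voters with peak $a_k$, the probabilities of $a_1,a_2,a_3$ are
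\[
1-\gamma(N_2\cup N_3),\qquad \gamma(N_2\cup N_3)-\gamma(N_3),\qquad \gamma(N_3).
\]
For $\gamma(S)=(|S|/n)^2$, the rule samples two voters with replacement and selects the leftmost of their peaks.
\end{example}

\begin{corollary}\label{cor:hub}
Let $\D$ be path-connected, and consider the tops-only, unanimous and strategy-proof RSCFs.
\begin{itemize}
\item[\rm(i)] Each of them has a single additive capacity on all arcs of the hub. It therefore acts as a random dictatorship when all peaks are vertices of the hub.
\item[\rm(ii)] One of them is deterministic and has a non-additive capacity on every other arc.
\end{itemize}
In particular, all of them are random dictatorships if and only if $H$ contains every edge of $T$, and this happens if and only if all the deterministic ones are dictatorships.
\end{corollary}

The hub can be large even when the core is empty. Add $(a_1\,a_3\,a_2\,a_4\,a_5)$ and $(a_5\,a_3\,a_4\,a_2\,a_1)$ to the single-peaked domain on five alternatives. The graph $G$ remains a line, but the hub contains all its edges.

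\begin{definition}
A \textbf{core-PFBR} is a PFBR with a single additive capacity $\varepsilon$ on all arcs of $T$ that have both ends in $C$. If $C=\emptyset$, every PFBR is a core-PFBR.
\end{definition}

For $x\in C$, let $N_x(P)$ be the set of voters whose peak is $x$ or lies in a tree hanging from $x$. For a core-PFBR, \eqref{eq:rule} becomes
\begin{equation}\label{eq:core}
\varphi^c_x(P)=\varepsilon\big(N_x(P)\big)-\sum_{y\approx x,\ y\notin C}c_{xy}\big(S_{xy}(P)\big),
\end{equation}
and (B2) at $x$ says that $c_{xy}\le\varepsilon$ for each $y$ in this sum. Hence the class of core-PFBRs does not depend on $T$.

\begin{corollary}\label{cor:core}
On a path-connected domain, every tops-only, unanimous and strategy-proof RSCF is a core-PFBR. All core-PFBRs are strategy-proof if and only if the domain is graph-hybrid.
\end{corollary}

Both corollaries are proved in Appendix \ref{app:cor}. Our second characterization does not assume the tops-only property.

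\begin{theorem}\label{thm:all}
Suppose that one of the following holds:
\begin{itemize}
\item[\rm(a)] $\D$ is a no-restoration domain;
\item[\rm(b)] $\D$ is graph-hybrid and contains a minimally rich, path-connected domain whose preferences are all single-peaked on one tree with vertex set $A$.
\end{itemize}
Then an RSCF is unanimous and strategy-proof if and only if it is a core-PFBR.
\end{theorem}

The proof is in Appendix \ref{app:all}. In case (b) there may be no paths of preferences to follow. We instead read capacities off the profiles with two neighboring peaks, and compare the rule with \eqref{eq:rule} on a smallest subtree where the two differ. We show that the difference would have to be weakly beneficial to a voter at every peak, and that hybridness makes this impossible.

\begin{remark}
Case (a) contains Theorem 2(ii) of \citet{CRSSZ}. Under their three assumptions, their Theorem 1 shows that $G$ is either a line, or a leafless middle interval with the two outer intervals attached as paths. In the first case core-PFBRs are the PFBRs on the line. In the second, by \eqref{eq:core}, they are the PFBRs on the line whose ballots $\beta_S$ put mass $\varepsilon(S)$ on the right interval and $\varepsilon(N\setminus S)$ on the left one. These are the $(\underline k,\overline k)$-PFBRs of that paper.
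\end{remark}

\begin{remark}
Case (b) covers any union of minimally rich, path-connected domains that are each single-peaked on some tree, and the trees may differ. Indeed, each of these trees is a spanning tree of $G$, so a vertex that separates $p$ from $z$ lies between them in every one of the trees. Examples are the domains of \citet{PRS} and all the multiple single-peaked domains of \citet{Reffgen}, whether or not they satisfy no-restoration. By Corollary \ref{cor:core}, graph-hybridness in (b) is necessary for the conclusion.
\end{remark}

Hybridness alone does not force the tops-only property. The next example is in the spirit of \citet{CSZ14}, who showed that lotteries can escape random dictatorship on dictatorial domains.

\begin{example}\label{ex:veto}
Let $A=\{0,\dots,5\}$. Let $\D$ consist of
\[
(013245),\quad(053241),\quad(123450),\quad(234510),\quad(342150),\quad(453210),
\]
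the six preferences obtained from these by exchanging the first two entries, and $Q=(015423)$. The graph $G$ is a six-cycle, so $C=A$ and $\D$ is graph-hybrid. The domain is minimally rich, and it contains $(324510)$, the reverse of $Q$. It is also a hybrid domain in the sense of \citet{CRSSZ}, with middle interval $A$.

With probability $\frac12$, select the peak of voter 1. With probability $\frac12$, select the best alternative of voter 2 from a menu. The menu is $A\setminus\{3\}$ if voter 1 reports $Q$, and is $A$ otherwise. This rule is unanimous and is not tops-only.

Only voter 1 could gain by lying, and only when voter 2 has peak $3$. Voter 2 then has a second choice $s\in\{2,4\}$. A voter with preference $Q$ ranks $s$ above $3$, so truth-telling is best for her. For any other preference, the only lie to consider is $Q$, which replaces her peak by $0$ and replaces $3$ by $s$. Four of these preferences rank $3$ above both $2$ and $4$, so neither replacement helps. The other eight rank $0$ last. For them, each proper upper contour set has probability at least $\frac12$ under the truth and at most $\frac12$ under the lie. Hence the rule is strategy-proof.
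\end{example}

\section{Conclusion}\label{sec:end}

On a path-connected domain, the incentive constraints on tops-only unanimous rules reduce to the local condition \eqref{eq:skip}. Under either hypothesis of Theorem \ref{thm:all}, there are no other unanimous and strategy-proof rules. We leave open an exact description of the path-connected domains on which the tops-only property is automatic.

Theorem \ref{thm:tops} also settles when randomization adds nothing to mixing. Call an RSCF \emph{decomposable} if it is a convex combination of deterministic, unanimous and strategy-proof rules.

\begin{proposition}\label{prop:dec}
Let $\D$ be path-connected. All tops-only, unanimous and strategy-proof RSCFs are decomposable if and only if $n=2$, or $H$ contains every edge of $T$, or $T$ is a line without skips.
\end{proposition}

The proof is in Appendix \ref{app:dec}. The positive result on a line is due to \citet{PRSS} and \citet{PU}. Failures of decomposability were noted on trees by \citet{PRS} and on hybrid domains by \citet{CRSSZ}.

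\appendix
\section*{Appendix}

\section{Proof of Proposition \ref{prop:domain}}\label{app:domain}

(i) A vertex $x$ can separate $p$ from $z$ only if it is an interior vertex of the path of $T$ between them. Suppose it is, and let $(u,x,w)$ be the corresponding part of that path, so that $p\in V_{xu}$ and $z\in V_{xw}$. Then $x$ separates $p$ from $z$ exactly when it separates $u$ from $w$. By \eqref{eq:sep}, this happens exactly when $u,x,w$ are not all in $C$. Thus graph-hybridness fails exactly when some skip is not contained in $C$.

(ii) The peaks along a path of preferences trace a walk in $G$, so $G$ is connected. Let $x,z\in V$, and let $P_i\in\D$ rank $z$ above $x$. Join $P_i$ to a preference with peak $z$ by a path along which $z$ stays above $x$. The peaks trace a walk from $r_1(P_i)$ to $z$ that avoids $x$. Hence $x$ does not separate them. \qed

\section{Proof of Theorem \ref{thm:tops}}\label{app:tops}

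Under a strategy-proof RSCF, a common upper contour set of two preferences has the same probability whichever of them a voter reports. This gives two standard facts.
\begin{itemize}
\item[(F1)] If a voter changes to an adjacent preference by raising $y$ above $x$, the lottery changes by a nonnegative multiple of $\e_y-\e_x$.
\item[(F2)] If a voter changes her preference but keeps her peak, the probability of that peak is unchanged.
\end{itemize}

We also use \eqref{eq:rule} to define $\varphi^c$ when the capacities are only known to satisfy (B1). Its coordinates then still sum to one, but may be negative. When a peak moves across an edge $xy$ of $T$, only the coalitions $S_{xy}$ and $S_{yx}$ change. Hence, if the peak of voter $i$ moves along a path $x_0,\dots,x_k$ of $T$, then $\varphi^c$ changes by
\begin{equation}\label{eq:move}
\sum_{l=1}^k\partial_ic_{x_{l-1}x_l}(S_l)\,(\e_{x_l}-\e_{x_{l-1}}),
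\end{equation}
where $S_l$ is the set of other voters with peaks in $V_{x_{l-1}x_l}$. Note that $S_1\supseteq\dots\supseteq S_k$.

\medskip\noindent(\textbf{Sufficiency})
Let $c$ be a ballot system that satisfies \eqref{eq:skip}. Let voter $i$ have true peak $x_0$ and report peak $x_k$, and let $U$ be an upper contour set of her true preference. Only the arcs that leave or enter $U$ contribute to the change in the probability of $U$ in \eqref{eq:move}. Since $x_0\in U$, these arcs alternate, beginning with one that leaves $U$.

Pair each entering arc $h$ with the last leaving arc $g$ before it. Each vertex between $g$ and $h$ lies outside $U$, so it is ranked below the head of $h$. It therefore forms a skip with its two neighbors on the path. By \eqref{eq:skip}, $c_g=c_h$ and this capacity is convex. The coalition at $h$ is contained in the coalition at $g$, so the gain at $h$ is at most the loss at $g$. An unpaired leaving arc can only lower the probability of $U$. Thus $\varphi^c$ is strategy-proof.

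\medskip\noindent(\textbf{Necessity})
Let $\varphi$ be unanimous and strategy-proof. The next two lemmas do not assume that it is tops-only, because they are used again in Appendix \ref{app:all}.

\begin{lemma}\label{lem:edge}
For each arc $(x,y)$ of $G$ there is a capacity $c_{xy}$ such that
\[
\varphi(P)=c_{xy}(S)\,\e_y+\big(1-c_{xy}(S)\big)\,\e_x
\]
whenever the voters in $S$ have peak $y$ and all others have peak $x$. These capacities satisfy \emph{(B1)}. If $u,w$ are distinct neighbors of $x$, then $c_{ux}\ge c_{xw}$, with equality when $u,x,w\in C$.
\end{lemma}

\begin{proof}
Let $P$ be as described. Obtain $P'$ from $P$ by giving $W^{yx}$ to the voters in $S$. Obtain $P''$ from $P'$ by giving $W^{xy}$ to the others. From either profile, switching $S$ to $W^{xy}$ produces unanimity for $x$. By (F1), $\varphi(P')$ and $\varphi(P'')$ are supported on $\{x,y\}$. By (F2), $\varphi_y(P)=\varphi_y(P')$ and $\varphi_x(P')=\varphi_x(P'')$. Hence $\varphi_y(P)=\varphi_y(P'')$. By symmetry $\varphi_x(P)=\varphi_x(P'')$, so $\varphi(P)=\varphi(P'')$. Put $c_{xy}(S)=\varphi_y(P'')$. This is a capacity by unanimity and (F1), and (B1) is immediate.

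Now give $W^{wx}$ to $S$ and $W^{ux}$ to $N\setminus S$. Switching $S$ to $W^{xw}$ does not affect the probability of $u$, which is therefore $1-c_{ux}(S)$. Likewise the probability of $w$ is $c_{xw}(S)$. Their sum is at most one, so $c_{ux}(S)\ge c_{xw}(S)$.

Finally, let $x\in C$ have $d\ge2$ neighbors in $C$. With $u$ and $w$ ranging over these neighbors,
\[
\frac1{d-1}\sum_{u\ne w}\big(c_{ux}(S)-c_{xw}(S)\big)=\sum_uc_{ux}(S)-\sum_wc_{xw}(S).
\]
The right sides sum to zero over $x\in C$. Every term on the left is nonnegative, so every term vanishes.
\end{proof}

We record a consequence of (B1). We have $\partial_ic_{\bar g}(S)=\partial_ic_g\big(N\setminus(S\cup\{i\})\big)$. Therefore
\begin{equation}\label{eq:both}
c_g\text{ and }c_{\bar g}\text{ are both convex}\iff c_g\text{ is additive},
\end{equation}
and in that case $c_{\bar g}=c_g$.

\begin{lemma}\label{lem:skip}
Let $c$ be given by Lemma \ref{lem:edge}. Suppose that $\varphi=\varphi^c$ at every profile whose peaks lie on one path of $T$. Then \eqref{eq:skip} holds, and all arcs with both ends in $C$ have the same additive capacity.
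\end{lemma}

\begin{proof}
Let $(u,x,w)$ be a skip. Take $Q\in\D$ with peak $p\in V_{xu}$ that ranks some $z\in V_{xw}$ above $x$. Let $U$ consist of $z$ and the alternatives that $Q$ ranks above $z$. The path of $T$ from $p$ to $z$ starts and ends in $U$. List its arcs that leave and enter $U$ in order, as $g_1,h_1,\dots,g_t,h_t$. We show by induction on $j$ that $c_{g_j}=c_{h_j}$ and that this capacity is convex.

Fix a voter $i$ and coalitions $S'\subseteq S\subseteq N\setminus\{i\}$. Give voter $i$ the preference $Q$. Place the peaks of $S'$ at the head of $h_j$, those of $S\setminus S'$ at the head of $g_j$, and those of the remaining voters at the tail of $g_j$. Let voter $i$ report the head of $h_j$ as her peak. Both profiles have their peaks on the path, so \eqref{eq:move} applies to $\varphi$.

For $l<j$, the coalition at both $g_l$ and $h_l$ is $N\setminus\{i\}$. By the induction hypothesis, their effects on $U$ cancel. Strategy-proofness therefore gives
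\begin{equation}\label{eq:key}
\partial_ic_{h_j}(S')\le\partial_ic_{g_j}(S).
\end{equation}
Taking $S'=S$ shows that $c_{g_j}-c_{h_j}$ is nondecreasing. It vanishes at $\emptyset$ and at $N$, so it is identically zero. Then \eqref{eq:key} says that the common capacity is convex. This completes the induction.

Since $x\notin U$, we have $g_j\sqsubseteq(u,x)\sqsubseteq(x,w)\sqsubseteq h_j$ for some $j$. By Lemma \ref{lem:edge}, $c_{g_j}\ge c_{ux}\ge c_{xw}\ge c_{h_j}$. This proves \eqref{eq:skip}.

If $C\ne\emptyset$, take an edge $pq$ of $G$ that is not in $T$. Let $(u,x,w)$ be three consecutive vertices on the path of $T$ from $p$ to $q$. They lie on a cycle, and hence in $C$. The witnesses $W^{pq}$ and $W^{qp}$ show that both $(u,x,w)$ and $(w,x,u)$ are skips. By \eqref{eq:skip} and \eqref{eq:both}, $c_{ux}=c_{xu}$ is additive. The equalities of Lemma \ref{lem:edge} carry this capacity to every arc of the connected subgraph on $C$.
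\end{proof}

Now let $\varphi$ also be tops-only. By (F1) applied to witnesses, moving a peak across an edge of $T$ changes only the probabilities of the two ends of that edge. Every vector of peaks can be reached from a unanimous one by such moves, so $\varphi_V\equiv1$.

Moves across edges other than $xy$ leave $\varphi_{V_{xy}}$ unchanged. Use them to bring the voters in $S_{xy}(P)$ to $y$ and the others to $x$. Lemma \ref{lem:edge} then gives $\varphi_{V_{xy}}(P)=c_{xy}(S_{xy}(P))$. As $y$ ranges over the neighbors of $x$ in $T$, the sets $V_{xy}$ partition $V\setminus\{x\}$. Hence $\varphi=\varphi^c$.

To obtain (B2), place the peaks of each $S_y$ at $y$ and all other peaks at $x$, and use $\varphi_x\ge0$. Lemma \ref{lem:skip} gives \eqref{eq:skip}. \qed

\section{Proofs of the Corollaries}\label{app:cor}

Conditions (B1) and (B2) give $c_{ux}\ge c_{xw}$ for every path $(u,x,w)$ of $T$. Hence, in any ballot system, $g\sqsubseteq h$ implies $c_g\ge c_h$.

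We use two $\{0,1\}$-valued capacities: $\iota(S)=1$ if and only if $1\in S$, and $\upsilon(S)=1$ if and only if $S=N$. The first is additive. The second is convex and not additive, and $\upsilon\le\iota$. Whenever we specify the capacity of an arc, that of its reverse is defined by (B1).

\begin{lemma}\label{lem:root}
There is a set $R\subseteq V$ such that every marked arc outside $H$ points away from $R$. Here $R$ is the vertex set of $H$ if $H\neq\emptyset$, and is a single vertex otherwise.

Let $\varepsilon$ be an additive capacity and let $\gamma\le\varepsilon$ be a convex capacity. Assign $\varepsilon$ to the arcs of $H$, and $\gamma$ to the other arcs that point away from $R$. The result is a ballot system that satisfies \eqref{eq:skip}.
\end{lemma}

\begin{proof}
Suppose $H=\emptyset$. The sets $V_{\bar g}$ and $V_{\bar h}$ are disjoint only if $g$ and $h$ face each other. By (H1), the subtrees $V_{\bar g}$ with $g$ marked therefore meet pairwise. By the Helly property of subtrees of a tree, they have a common vertex, which we take as $R$. If no arc is marked, any vertex will do.

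Suppose $H\ne\emptyset$. By (H2) it is a subtree. Some two marked arcs face each other, since otherwise the empty set would satisfy (H1)--(H3). Write them as $(x_0,x_1)$ and $(x_k,x_{k-1})$, where $x_0,\dots,x_k$ is a path in $H$. Suppose a marked arc $g$ outside $H$ points toward $R$, and let $x_j$ be the vertex of the path nearest to $g$. Then $g$ faces $(x_0,x_1)$ if $j\ge1$, and faces $(x_k,x_{k-1})$ if $j=0$. This contradicts (H1).

We now check (B2). At a vertex of $R$, all outgoing capacities are at most $\varepsilon$, so (B2) holds. Let $x\notin R$, and let $u$ be its neighbor toward $R$. Convexity and monotonicity give
\[
\sum_{y\ne u}\gamma(S_y)\le\gamma(N\setminus S_u)=1-c_{xu}(S_u).
\]
Finally, by (H3), either both arcs of a skip are in $H$, or both are outside $H$ and point away from $R$. Hence \eqref{eq:skip} holds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hub}]
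(i) Let $c$ be a ballot system that satisfies \eqref{eq:skip}. We show that the set of edges with additive capacity satisfies (H1)--(H3), and so contains $H$.

If marked arcs $g,h$ face each other, then $c_g\ge c_{\bar h}$. Convexity of $c_g$ and $c_h$ gives
\[
1\ge c_g(S)+c_g(N\setminus S)\ge c_{\bar h}(S)+c_{\bar h}(N\setminus S)=2-c_h(N\setminus S)-c_h(S)\ge1.
\]
Thus $c_g=c_{\bar g}$, and $c_g$ is additive by \eqref{eq:both}. The same holds for $c_h$, which proves (H1).

Two edges with additive capacities can be oriented so that $g\sqsubseteq h$. Applying $c_g\ge c_h$ to $S$ and to $N\setminus S$ gives $c_g=c_h$. The arcs between them then have this capacity too. This proves (H2), and shows that the additive capacity is the same on all these edges. Condition (H3) follows from \eqref{eq:skip}.

(ii) Apply Lemma \ref{lem:root} with $\varepsilon=\iota$ and $\gamma=\upsilon$, and then Theorem \ref{thm:tops}.
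\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:core}]
The first assertion follows from Theorem \ref{thm:tops} and Lemma \ref{lem:skip}. If the domain is graph-hybrid, every skip lies in $C$ by Proposition \ref{prop:domain}. Every core-PFBR then satisfies \eqref{eq:skip}.

Otherwise some skip has an edge that is not contained in $C$. Root $T$ at $C$, or at any vertex if $C=\emptyset$. Among the edges of the skip not contained in $C$, take one farthest from the root, and let $g$ be that edge directed away from the root. Assign $\upsilon$ to every arc $h$ with $g\sqsubseteq h$, and assign $\iota$ to both arcs of every remaining edge.

At a vertex outside $V_g$, all outgoing capacities are at most $\iota$, so (B2) holds. At a vertex of $V_g$, it holds as in Lemma \ref{lem:root}. We thus have a core-PFBR. Exactly one edge of the skip has an additive capacity, so \eqref{eq:skip} fails and the rule is not strategy-proof.
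\end{proof}

\section{Proof of Theorem \ref{thm:all}}\label{app:all}

In both cases the domain is graph-hybrid, by Proposition \ref{prop:domain} or by assumption. By Corollary \ref{cor:core}, it suffices to show that any unanimous and strategy-proof $\varphi$ is tops-only.

\subsection*{Case (a)}

Let $P_i,P_i'$ be adjacent, have the same peak, and differ on $\{x,y\}$. By (F1),
\[
\varphi(P_i,P_{-i})-\varphi(P_i',P_{-i})=t(P_{-i})\,(\e_x-\e_y)
\]
for some number $t(P_{-i})$. Let another voter change to an adjacent preference by exchanging a pair $\{z,w\}\ne\{x,y\}$. By (F1), the left side changes by a multiple of $\e_z-\e_w$. This vector and $\e_x-\e_y$ are linearly independent, so $t$ is unchanged.

By no-restoration, such steps can bring each other voter to whichever of $P_i,P_i'$ agrees with her on $\{x,y\}$. Unanimity then gives $t=0$. Hence only an exchange of the first two alternatives can affect the lottery, and it affects only those two alternatives.

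Now let $P_i,P_i'$ be any two preferences with the same peak $p$, and let $x\ne p$. Join them by a path along which $p$ stays above $x$. Then $x$ is never a peak, so its probability is constant along the path. This holds for every $x\ne p$, so $\varphi$ is tops-only.

\subsection*{Case (b)}

Here $V=A$. Take $T$ to be the tree in the hypothesis. In a single-peaked preference the first two alternatives are neighbors. The graph of the given subdomain is therefore contained in $T$, and equals $T$ because it is connected. So $T$ is a spanning tree of $G$, and we may choose the witnesses of its edges to be single-peaked on $T$. Only these witnesses appear below.

Let $c$ be given by Lemma \ref{lem:edge}, and put $\delta=\varphi-\varphi^c$. The coordinates of $\delta(P)$ sum to zero. Call $P$ \emph{bad} if $\delta(P)\neq0$. We suppose that a bad profile exists and derive a contradiction.

The peaks of a profile span a subtree of $T$. Among the subtrees spanned by bad profiles, choose one, $K$, that is minimal under inclusion. If any of these subtrees is a path, choose $K$ to be a path. By unanimity and Lemma \ref{lem:edge}, $K$ has at least three vertices.

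\claim1 \emph{Let all peaks of $P$ lie in $K$ and in a single component of $G^+-z$. Then $\varphi^c_z(P)=0$.}

\smallskip
Let $u_1,\dots,u_k$ be the neighbors of $z$ in $T$ for which $S_j=S_{zu_j}(P)$ is nonempty. Since $z$ is not a peak, these coalitions partition $N$. We must show that $\sum_jc_{zu_j}(S_j)=1$. This is clear if $k=1$.

If $k\ge2$, then $z$ and all the $u_j$ are in $C$ by \eqref{eq:sep}. For $k=2$, Lemma \ref{lem:edge} gives $c_{zu_2}(S_2)=c_{u_1z}(S_2)=1-c_{zu_1}(S_1)$. For $k\ge3$, the tree $K$ is not a path. By the choice of $K$, no bad profile then has its peaks on a path. Lemma \ref{lem:skip} applies, and shows that the $c_{zu_j}$ are equal and additive. This proves the claim.

\claim2 \emph{Let $P$ and $P'$ have the same peaks and differ only for voter $j$. Suppose $\delta(P)$ and $\delta(P')$ vanish outside $\{x,y\}$. If $P_j'$ ranks $x$ above $y$, then $\delta_x(P')\ge\delta_x(P)$. If $P_j$ also does, then $\delta(P')=\delta(P)$.}

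\smallskip
We have $\varphi(P')-\varphi(P)=\delta(P')-\delta(P)$. For the first assertion, apply strategy-proofness to an upper contour set of $P_j'$ that contains $x$ but not $y$. For the second, interchange $P$ and $P'$.

\claim3 \emph{Let $\ell$ be a leaf of $K$, with neighbor $x$ in $K$. Let $\mathcal F$ be the set of profiles whose peaks lie in $K$ and in which every voter with peak $\ell$ reports $W^{\ell x}$. Then no profile in $\mathcal F$ is bad.}

\smallskip
Take a profile in $\mathcal F$ and switch the voters at $\ell$ to $W^{x\ell}$. This changes $\varphi$ and $\varphi^c$ only on $\{\ell,x\}$. The new peaks span a proper subtree of $K$, so the new profile is not bad. Hence $\delta$ vanishes outside $\{\ell,x\}$ throughout $\mathcal F$. The same argument applies to every leaf of $K$.

Suppose $P\in\mathcal F$ is bad. Let $\ell'$ be another leaf of $K$, with neighbor $x'$ in $K$. Since $K$ has at least three vertices, $\ell\notin\{\ell',x'\}$. Give the voters at $\ell'$ the preference $W^{\ell'x'}$, one at a time. At the final profile, $\delta$ vanishes outside $\{\ell',x'\}$ as well as outside $\{\ell,x\}$, so it is zero.

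The preference $W^{\ell'x'}$ ranks $x$ above $\ell$. By Claim 2, $\delta_x$ has not decreased during these changes, and so $\delta_x(P)<0$. By the second part of Claim 2, some voter with peak $\ell'$ ranks $\ell$ above $x$ at $P$. By hybridness, $x$ does not separate $\ell'$ from $\ell$.

Return to $P$, and move each voter who ranks $x$ above $\ell$ to $\ell'$ along the path of $T$. This path lies in $K$ and avoids $\ell$. To cross an arc $(z,z')$, first give the voter $W^{zz'}$ and then $W^{z'z}$. All profiles met are in $\mathcal F$, and all these witnesses rank $x$ above $\ell$. The first change leaves $\delta$ unaltered by Claim 2. The second leaves $\varphi_\ell$ and $\varphi^c_\ell$ unaltered, and hence also $\delta_x=-\delta_\ell$. The resulting profile $P^*$ therefore has $\delta_x(P^*)<0$.

Every voter in $P^*$ either has peak $\ell'$ or ranks $\ell$ above $x$. By hybridness, all peaks lie in the component of $G^+-x$ that contains $\ell$. Claim 1 gives $\varphi^c_x(P^*)=0$. Then $\delta_x(P^*)=\varphi_x(P^*)\ge0$, a contradiction. This proves the claim.

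\medskip
Fix a leaf $\ell_0$ of $K$. Among the bad profiles with peaks in $K$, take one that minimizes the sum of the distances in $T$ from the voters' peaks to $\ell_0$. Call its peaks $p_1,\dots,p_n$. If $p_j\neq\ell_0$, let $q_j$ be the next vertex from $p_j$ toward $\ell_0$. If $p_j=\ell_0$, let $q_j$ be the neighbor of $\ell_0$ in $K$. Call voter $j$ \emph{standard} if she reports $W^{p_jq_j}$.

\claim4 \emph{In a bad profile with peaks $p_1,\dots,p_n$, no voter $j$ with $p_j\neq\ell_0$ is standard.}

\smallskip
Consider any profile with these peaks in which such a voter $j$ is standard. Switching her to $W^{q_jp_j}$ lowers the sum of distances, and so gives a profile that is not bad. Hence $\delta$ vanishes outside $\{p_j,q_j\}$ at every profile of this kind.

Suppose one of them is bad. Write $\{p_j,q_j\}=\{y,y'\}$, where $\delta_y>0$. Make the voters with peaks in $V_{y'y}$ standard, one at a time. Their new preferences rank $y$ above $y'$, so $\delta_y$ stays positive by Claim 2. But $V_{y'y}$ contains a leaf of $K$, and all voters at that leaf are now standard. This contradicts Claim 3, and proves the claim.

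\medskip
Finally, choose a bad profile $P$ with peaks $p_1,\dots,p_n$ and with as many standard voters as possible. By Claims 3 and 4, each peak of $P$ is the peak of some non-standard voter. Making such a voter $j$ standard changes the lottery from $\varphi(P)$ to $\varphi^c(P)$. By (F2) and strategy-proofness,
\begin{equation}\label{eq:gain}
\delta_{p_j}(P)=0,\qquad \delta_U(P)\ge0\ \text{ for every upper contour set }U\text{ of }P_j.
\end{equation}

Fix a non-standard voter $j$. Let $z$ be her worst alternative among those at which $\delta(P)$ is nonzero. By \eqref{eq:gain}, $z$ is nobody's peak. The alternatives that she ranks above $z$ have total $\delta$-mass $-\delta_z(P)$, so $\delta_z(P)<0$. Hence $\varphi^c_z(P)>0$.

By Claim 1, there is a non-standard voter $k$ whose peak lies in a component $B$ of $G^+-z$ that does not contain $p_j$. By hybridness, voter $j$ ranks all of $B$ below $z$, so $\delta(P)$ vanishes on $B$. Also by hybridness, voter $k$ ranks everything outside $B\cup\{z\}$ below $z$. The upper contour set of $P_k$ that ends at $z$ therefore has $\delta$-mass $\delta_z(P)<0$. This contradicts \eqref{eq:gain} for voter $k$.

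Thus $\varphi=\varphi^c$, and $\varphi$ is tops-only. \qed

\section{Proof of Proposition \ref{prop:dec}}\label{app:dec}

\noindent(\textbf{Sufficiency})
If $H$ contains every edge, apply Corollary \ref{cor:hub}. In each of the other two cases, we describe the admissible ballot systems by coordinates in $[0,1]$, subject only to constraints that compare two coordinates.

On a line without skips, use the numbers $c_g(S)$ for arcs $g$ directed from left to right and $S\neq\emptyset,N$. They must be nondecreasing in $S$ and nonincreasing along the line.

For $n=2$, use $\alpha_g=c_g(\{1\})$, so that $c_g(\{2\})=1-\alpha_{\bar g}$. Condition (B2) says that $\alpha_{xw}\le\alpha_{ux}$ for every path $(u,x,w)$. Condition \eqref{eq:skip} says that $\alpha_{ux}=\alpha_{xw}\le\alpha_{wx}=\alpha_{xu}$ for every skip.

For $\theta\in(0,1)$, replace each coordinate by $1$ if it exceeds $\theta$ and by $0$ otherwise. The constraints are preserved, so we obtain a deterministic, unanimous and strategy-proof PFBR. Averaging over $\theta$ recovers the original rule.

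\medskip\noindent(\textbf{Necessity})
Suppose a tops-only rule is a mixture, with positive weights, of deterministic, unanimous and strategy-proof rules. The incentive constraints between preferences with the same peak hold with equality for the mixture, and so for each component. The components are therefore tops-only. By Theorem \ref{thm:tops}, they have $\{0,1\}$-valued ballot systems that satisfy \eqref{eq:skip} and average to the given one. Also, if $S\subseteq S'$ and $c_g(S)=c_g(S')$ for the mixture, then monotonicity gives the same equality for each component.

Let $n\ge3$, and suppose that neither of the other two conditions of the proposition holds. There are three cases.

\smallskip\noindent\emph{Case 1: some skip lies outside $H$.}
Apply Lemma \ref{lem:root} with $\varepsilon(S)=|S|/n$ and $\gamma(S)=\max(|S|-1,0)/(n-1)$. On an arc of this skip, each component has a convex capacity that vanishes on singletons. Such a capacity equals $1$ on at most one pair of voters. But the sum of $\gamma$ over all pairs is $n/2>1$. So the rule is not decomposable.

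\smallskip\noindent\emph{Case 2: $H\ne\emptyset$ and all skips lie in $H$.}
There is an arc $g$ outside $H$ that points away from $H$ and ends at a leaf of $T$. Put $c_g(S)=1/n$ for $S\ne\emptyset,N$, and use the capacity $|S|/n$ on all other edges. This is a ballot system that satisfies \eqref{eq:skip}. We have $c_g(\{1\})=c_g(\{1,2\})=c_g(\{2\})>0$, so in some component the capacity of $g$ equals $1$ on both $\{1\}$ and $\{2\}$. But that capacity is bounded above by the component's additive capacity on $H$, a contradiction.

\smallskip\noindent\emph{Case 3: there are no skips, and some vertex $z$ of $T$ has degree at least three.}
Let $\eta(N)=1$. For $S\neq N$, let $\eta(S)=\frac12$ if $S$ meets $\{1,2\}$, and $\eta(S)=0$ otherwise. Assign $\eta$ to three arcs leaving $z$, and $\upsilon$ to all other arcs that point away from $z$. At most two disjoint coalitions meet $\{1,2\}$, so this is a ballot system.

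In any component, each of the three arcs takes the same value on $\{1\}$, $\{1,2\}$ and $\{2\}$. By (B2), this value is $1$ for at most one of the three arcs. Yet the sum of the three values averages to $\frac32$, a contradiction. \qed

\end{document}
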